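\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\indic}[1]{\mathbf{1}(#1)}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ty}{\mathrm{type}}
\newcommand{\ind}{\mathit{ind}}
\newcommand{\out}{\mathit{out}}
\newcommand{\pse}{\mathit{pse}}
\newcommand{\eff}{\mathrm{eff}}

\title{Kaplan--Meier-based inverse probability of censoring weighted regression with many strata}
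\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A right-censored outcome can be regressed on covariates by weighting individuals, by weighting outcomes, or by using jack-knife pseudo-observations. With Kaplan--Meier weights from a fixed set of strata, the three influence functions are known, and no approach is best in general. In this paper, the expansions are extended to any number of strata of smaller order than the sample size $n$, up to a deterministic bias. The bias is negligible if, in every stratum, the expected number of individuals followed to the time point of interest exceeds $\frac12\log n$ by a diverging amount. For pseudo-observations, the threshold is $\frac12\log n+\log\log n$. Neither threshold can be lowered. When the strata are refined within these limits, all three approaches attain the semiparametric efficiency bound. Under a condition on the product of two approximation errors, this remains true when censoring depends on covariates within the strata. The ordinary sandwich variance estimator then becomes consistent for the pseudo-observation approach, while it stays conservative for the other two.
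\end{abstract}

\section{Introduction}

Risks and restricted mean survival times at a given time point are often compared by regression. Right censoring leaves the outcome missing for some individuals, and a simple remedy is to use inverse probability weights obtained from a Kaplan--Meier estimate of the censoring distribution. The weight can be attached to the whole contribution of an individual, as in \citet{RR}, or to the outcome alone, as in \citet{SZG}. It can also enter through the jack-knife pseudo-observations of \citet{AKR}, whose large sample theory is due to \citet{JM} and \citet{OPP17,OPP19}, among others.

The first two approaches were compared for logistic regression by \citet{BHS}. All three were compared by \citet{O24}, with the weights calculated in a fixed set of strata within which censoring is independent of everything else. Theorem~1 of that paper gives the three influence functions. It follows from them that the ordering of the asymptotic variances depends on the censoring distribution, and the sandwich variance estimator is shown to be conservative in all three cases. That paper closes by asking whether suitable stratification could provide much of the efficiency of more advanced methods. Its simulations also indicate that stratification can be overdone, in particular for pseudo-observations. Neither matter can be settled by a theory in which the strata stay fixed.

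In this paper, the strata are allowed to change with the sample size $n$, and their number need only be $o(n)$. The main result extends Theorem~1 of \citet{O24} to this setting and determines how small the strata can be before its conclusion fails. With strata of comparable size, their number may be of order $n/\log n$. The worst-case limit is found exactly, and it is slightly more restrictive for pseudo-observations. Within the limit, stratification alone gives full efficiency, and censoring need not be independent within the strata. A winner also emerges. With fine strata, the usual Wald intervals of the pseudo-observation approach are asymptotically exact and no longer than those of the other two approaches.

Efficiency is usually obtained by other means. \citet{RR} augment the estimating equation, \citet{Zeng04} smooths over two working scores, \citet{Sand} uses cross-fitted doubly robust pseudo-outcomes, and \citet{CS} use a regression-based augmentation for recurrent events. That a fixed stratification can reduce variance is seen in \citet{MT} and \citet{CS}. The closest results with many strata concern outcomes that go missing in a single step. There, \citet{NR} obtain efficiency under minimal smoothness from cross-fitted histogram estimators, and \citet{ZBHK} study plug-in estimators with many categories and note asymptotic normality when there are $o(\sqrt n)$ of them. The estimators considered here involve continuous time and the jack-knife, and they use no sample splitting.

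The proofs build on the known fact that Kaplan--Meier estimators have an exponentially small bias, see \citet{Gill} and \citet{Stute}, and see \citet{SW} for the jack-knife of a Kaplan--Meier integral. Here the exact bias formula is differentiated with respect to the underlying distribution. This gives the conditional mean of a pseudo-observation up to an exponentially small error. The random error is then handled by the inequality of \citet{ES}.

Section~\ref{sec:main} contains the setting and the results. An example in section~\ref{sec:example} shows that the conditions on the strata are sharp, and limitations are discussed in section~\ref{sec:discussion}. The technical results and the remaining proofs are in appendix~\ref{sec:appendix}.

\section{Regression analysis with a censored outcome and many strata}
\label{sec:main}

Let $T>0$ be an event time, $D$ an event type, $X$ a covariate vector, and $C>0$ a censoring time. For a time point $t>0$, the outcome $Y$ is a measurable function of $(T\wedge t,D\indic{T\le t})$. The target $\beta_0\in\mathbb R^p$ solves
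\[
\E\big(A(\beta;X)(Y-\mu(\beta;X))\big)=0
\]
for a regression function $\mu$ and a $p$-dimensional function $A$. The regression model need not hold. Without arguments, $A$ and $\mu$ stand for $A(\beta_0;X)$ and $\mu(\beta_0;X)$. Put $V=T\wedge C\wedge t$ and $\delta=\indic{C\ge T\wedge t}$. The data are $n$ independent copies of $O=(V,\delta,\delta Y,X)$. No distribution is assumed to be continuous.

The strata are given by $Z_n=z_n(X)$ for a deterministic function $z_n$, where $Z_n$ takes $k_n$ values, each with positive probability. For $s<t$, let
\[
N(s)=\indic{V\le s,\delta=0},\qquad R(s)=\indic{T>s,C\ge s}=\indic{V>s}+\indic{V=s,\delta=0}.
\]
The Kaplan--Meier estimate $\hat G(\cdot\mid z)$ is the survival function with hazard $\sum_iN_i(\dd s)/\sum_iR_i(s)$, the sums being over stratum $z$. The weights and pseudo-observations are
\[
\hat W_i=\frac{\delta_i}{\hat G(V_i-\mid Z_{n,i})},\qquad
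\hat\theta_i=\sum_j\hat W_jY_j-\sum_{j\ne i}\hat W_j^{(i)}Y_j,
\]
where $\hat W_j^{(i)}$ is calculated without observation $i$. The three approaches solve $U_{n,\ty}(\beta)=\sum_iu_{n,i,\ty}(\beta)=0$ with
\begin{align*}
u_{n,i,\ind}(\beta)&=A(\beta;X_i)\hat W_i(Y_i-\mu(\beta;X_i)),\\
u_{n,i,\out}(\beta)&=A(\beta;X_i)(\hat W_iY_i-\mu(\beta;X_i)),\\
u_{n,i,\pse}(\beta)&=A(\beta;X_i)(\hat\theta_i-\mu(\beta;X_i)).
\end{align*}
These are the estimators of \citet{O24} without modification.

\begin{assumption}\label{ass:indep}
For every $n$, $C\indep(T,D,X)\mid Z_n$.
\end{assumption}

\begin{assumption}\label{ass:pos}
There is a $q\in(0,1)$ such that $\P(V=t\mid Z_n)\ge q$ for every $n$.
\end{assumption}

\begin{assumption}\label{ass:reg}
The conditional moment $\E(Y^2\mid X)$ is bounded, and $\xi=|A|+|A\mu|$ is square integrable. In a neighborhood of $\beta_0$, the functions $A(\beta;X)$ and $A(\beta;X)\mu(\beta;X)$ are continuously differentiable in $\beta$, with derivatives dominated by an integrable function of $X$. The matrix $J=\E\big(\frac{\partial}{\partial\beta\T}\{A(\beta;X)(Y-\mu(\beta;X))\}\big)$, evaluated at $\beta_0$, is invertible.
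\end{assumption}

Let $S(s\mid X)=\P(T>s\mid X)$ and $G(s\mid X)=\P(C>s\mid X)$, and let $\Lambda(\cdot\mid X)$ be the cumulative hazard of $G(\cdot\mid X)$. Under Assumption~\ref{ass:indep}, $G$ and $\Lambda$ depend on $X$ only through $Z_n$. For a function $g(s)=g(s;T,D,X)$, write
\[
I(g)=\int_0^{t-}\frac{g(s)}{G(s\mid X)}\big(N(\dd s)-R(s)\Lambda(\dd s\mid X)\big).
\]
In all results below, $C\indep(T,D)\mid X$ and $G(t-\mid X)\ge q$. The integrator is then a martingale given $(T,D,X)$, see Chapter~II of \citet{ABGK}. So, for square integrable integrands, $\E(I(g)\mid T,D,X)=0$ and
\begin{equation}\label{eq:iso}
\E\big(I(g_1)I(g_2)\T\big)=\E\Big(\int_0^{t-}g_1(s)g_2(s)\T\frac{\indic{T>s}}{G(s\mid X)}\Lambda(\dd s\mid X)\Big).
\end{equation}
With $B=J^{-1}A$, the uncensored problem has influence function $\dot\beta=-B(Y-\mu)$. The influence functions found by \citet{O24}, formed with the strata $Z_n$, are
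\[
\dot\beta_{n,\ty}=\dot\beta+I(\phi_{n,\ty}-\bar\phi_{n,\ty}),\qquad
\bar\phi_{n,\ty}(s)=\E(\phi_{n,\ty}(s)\mid T>s,Z_n),
\]
where
\[
\phi_{n,\ind}=B(Y-\mu),\qquad\phi_{n,\out}=BY,\qquad\phi_{n,\pse}(s)=B(Y-\E(Y\mid T>s,Z_n)).
\]
Their variances are denoted $\Sigma_{n,\ty}$.

The relevant size of a stratum is the expected number of its members who are followed to time $t$. Let $\lambda_n(z)=n\P(Z_n=z,V=t)$, $L_n=\lambda_n(Z_n)$, and $\ell_n=\min_z\lambda_n(z)$. With $\kappa_\ind=\kappa_\out=0$ and $\kappa_\pse=1$, define
\[
\eta_{n,\ty}=\E\big(\xi(1+L_n)^{\kappa_\ty}\exp(-L_n)\big),\qquad
b_{n,\ty}=-\frac1nJ^{-1}\E(U_{n,\ty}(\beta_0)).
\]
Throughout, $c$ denotes a finite constant that may change between occurrences but depends on neither $n$ nor the strata.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:indep}--\ref{ass:reg} hold and $k_n=o(n)$. Each approach has a consistent estimate $\hat\beta_{n,\ty}$ that solves its equation with probability tending to one, and
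\begin{equation}\label{eq:main}
\hat\beta_{n,\ty}-\beta_0=\frac1n\sum_{i=1}^n\dot\beta_{n,\ty}(O_i)+b_{n,\ty}+o_{\P}\big(n^{-1/2}+|b_{n,\ty}|\big),
\end{equation}
where $|b_{n,\ty}|\le c\,\eta_{n,\ty}$. Consequently,
\begin{equation}\label{eq:linear}
\sqrt n(\hat\beta_{n,\ty}-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\dot\beta_{n,\ty}(O_i)+o_{\P}(1)
\end{equation}
holds if and only if $\sqrt n\,b_{n,\ty}\to0$. This is the case if
\begin{equation}\label{eq:threshold}
\ell_n-\tfrac12\log n-\kappa_\ty\log\log n\to\infty.
\end{equation}
It is also the case, for strata of arbitrary sizes, if $\xi$ is bounded and $k_n=o(\sqrt n)$. The sequence $\Sigma_{n,\ty}$ is bounded, and under \eqref{eq:linear}, $\sqrt n(\hat\beta_{n,\ty}-\beta_0)$ converges in distribution to $N(0,\Sigma_\infty)$ along any subsequence on which $\Sigma_{n,\ty}\to\Sigma_\infty$.
\end{theorem}

The theorems of this section are proved in the appendix.

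\begin{observation}
The following points concern the scope of the theorem.
\begin{enumerate}[label=(\alph*)]
\item For a fixed finite set of strata, $\ell_n$ is proportional to $n$, and Theorem~1 of \citet{O24} is recovered. The boundedness and variation conditions on the outcome that are used in its proof are not needed.
\item For equally likely strata, \eqref{eq:threshold} holds for all three approaches if $k_n\le(2q-\varepsilon)n/\log n$ for some $\varepsilon>0$.
\item Neither sufficient condition can be weakened, as is shown in section~\ref{sec:example}. This includes the term $\log\log n$ for pseudo-observations.
\end{enumerate}
\end{observation}

To see what is gained from many strata, let $Q(s\mid X)=\E(Y\mid T>s,X)$, taken as zero if $S(s\mid X)=0$, and put
\[
\dot\beta_\eff=\dot\beta+I\big(B(Y-Q)\big),\qquad\Sigma_\eff=\Var(\dot\beta_\eff).
\]
This is the efficient influence function for $\beta_0$ when the distribution of $(T,D,X)$ is unrestricted and censoring is independent given $X$ \citep{RR,vdLR}. Under Assumption~\ref{ass:indep}, $\Sigma_\eff$ is the lower bound in Observation~1(a) of \citet{O24}. The next result shows that the bound is attained, with no smoothness condition and for covariates of any dimension.

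\begin{corollary}\label{cor:eff}
Suppose Assumption~\ref{ass:reg} holds, $\P(V=t\mid X)\ge q$, and $C\indep(T,D,X)\mid Z$ for a fixed finite categorization $Z$ of $X$. Suppose each $Z_n$ refines $Z$, $k_n=o(n)$, and $\E(g(X)\mid Z_n)\to g(X)$ in $L^2$ for every square integrable $g(X)$. Then $\dot\beta_{n,\ty}\to\dot\beta_\eff$ in $L^2$ for each type. In particular, under \eqref{eq:threshold}, $\sqrt n(\hat\beta_{n,\ty}-\beta_0)\to N(0,\Sigma_\eff)$ in distribution.
\end{corollary}

\begin{proof}
Assumptions~\ref{ass:indep} and~\ref{ass:pos} hold, and $\Lambda(\cdot\mid X)=\Lambda(\cdot\mid Z)$. For a square integrable function $f$ of $(T,D,X)$ and $s<t$,
\[
\E(f\mid T>s,Z_n)=\frac{\E(\E(f\indic{T>s}\mid X)\mid Z_n)}{\E(S(s\mid X)\mid Z_n)}\to\E(f\mid T>s,X)
\]
in $L^2$, with norms at most $\|f\|_2/q$, because the denominator is at least $q$. Write $\dot\beta_{n,\ty}-\dot\beta_\eff=I(d_n)$. For types $\ind$ and $\out$, $d_n(s)=\E(f\mid T>s,X)-\E(f\mid T>s,Z_n)$ with $f=B(Y-\mu)$ and $f=BY$, respectively. For type $\pse$, $d_n(s)=d_n'(s)-\E(d_n'(s)\mid T>s,Z_n)$, where
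\[
d_n'(s)=B\big(Q(s\mid X)-\E(Y\mid T>s,Z_n)\big)
\]
and the last factor is bounded. In all cases, $\E|d_n(s)|^2$ is uniformly bounded and tends to zero for each $s$, and the same is true of $d_n'$. By \eqref{eq:iso} and dominated convergence,
\[
\E|I(d_n)|^2\le q^{-1}\sum_z\int_0^{t-}\E|d_n(s)|^2\,\Lambda(\dd s\mid Z=z)\to0.
\]
The last claim now follows from Theorem~\ref{thm:main}.
\end{proof}

Strata as in the corollary always exist. Take nested finite partitions that refine $Z$ and generate the Borel sets, and move along them slowly enough that $\ell_n\ge\log n$ eventually.

Assumption~\ref{ass:indep} typically fails for every $n$ if censoring depends on a continuous covariate. It can be replaced by the following.

\begin{assumption}\label{ass:car}
$C\indep(T,D)\mid X$, and $\P(V=t\mid X)\ge q$ for some $q\in(0,1)$.
\end{assumption}

Let $Q_\ind=A(Q-\mu)$, $Q_\out=AQ$, and $Q_\pse=Q$. The variation left within the strata is measured by
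\[
a_{n,\ty}=\sup_{s<t}\big|Q_\ty(s\mid X)-\E(Q_\ty(s\mid X)\mid Z_n)\big|,\qquad
g_n=\big\|\Lambda(\cdot\mid X)-\E(\Lambda(\cdot\mid X)\mid Z_n)\big\|_{\mathrm{TV}},
\]
where the total variation is over $(0,t)$. Put $\alpha_{n,\ty}=\|a_{n,\ty}\|_2$ and $\gamma_n=\|g_n\|_2$.

\begin{theorem}\label{thm:car}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:car} hold, $k_n=o(n)$, $\alpha_{n,\ty}\to0$, and $\gamma_n\to0$. For type $\pse$, suppose also that $A$ is bounded. Then there is a consistent estimate that solves the equation with probability tending to one, and
\[
\hat\beta_{n,\ty}-\beta_0=\frac1n\sum_{i=1}^n\dot\beta_\eff(O_i)+O_{\P}(\eta_{n,\ty}+\alpha_{n,\ty}\gamma_n)+o_{\P}(n^{-1/2}).
\]
In particular, the estimate is efficient if \eqref{eq:threshold} holds and $\alpha_{n,\ty}\gamma_n=o(n^{-1/2})$.
\end{theorem}

\begin{observation}
Although only the censoring distribution is estimated, the approximation error is a product, as it is for doubly robust estimators.
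\begin{enumerate}[label=(\alph*)]
\item For pseudo-observations, the strata only have to approximate $Q$ and $\Lambda$. For the other two approaches, the function to be approximated also involves $A$.
\item Suppose $X$ has a density bounded away from zero on $[0,1]^d$. Suppose $x\mapsto Q_\ty(\cdot\mid x)$ and $x\mapsto\Lambda(\cdot\mid x)$ are H\"older continuous in the two norms above, with exponents $s_1,s_2\in(0,1]$. For a grid of $k_n\asymp n/(\log n)^2$ equal cubes, \eqref{eq:threshold} holds and $\alpha_{n,\ty}\gamma_n=O(k_n^{-(s_1+s_2)/d})$. This one grid therefore gives efficiency whenever $s_1+s_2>d/2$. The condition is the one known from outcomes missing at random \citep{RTLV,NR}.
\end{enumerate}
\end{observation}

With fine strata, the three estimates are thus asymptotically equivalent, but their reported standard errors are not. Write $v^{\otimes2}=vv\T$. The sandwich variance estimator is
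\[
\hat\Sigma_{n,\ty}=\hat J^{-1}\Big(\frac1n\sum_{i=1}^nu_{n,i,\ty}(\hat\beta_{n,\ty})^{\otimes2}\Big)(\hat J^{-1})\T,\qquad
\hat J=\frac1n\frac{\partial}{\partial\beta\T}U_{n,\ty}(\hat\beta_{n,\ty}).
\]

\begin{theorem}\label{thm:sandwich}
Suppose $A(\beta;X)$ and $A(\beta;X)\mu(\beta;X)$ are dominated near $\beta_0$ by a square integrable function of $X$. In the setting of Theorem~\ref{thm:main},
\[
\hat\Sigma_{n,\ty}=\Sigma_{n,\ty}+\E\big(I(\bar\phi_{n,\ty})^{\otimes2}\big)+o_{\P}(1).
\]
In the setting of Corollary~\ref{cor:eff} or Theorem~\ref{thm:car}, in probability,
\begin{align*}
\hat\Sigma_{n,\ind}&\to\Sigma_\eff+\E\Big(B^{\otimes2}\int_0^{t-}(Q(s\mid X)-\mu)^2\frac{S(s\mid X)}{G(s\mid X)}\Lambda(\dd s\mid X)\Big),\\
\hat\Sigma_{n,\out}&\to\Sigma_\eff+\E\Big(B^{\otimes2}\int_0^{t-}Q(s\mid X)^2\frac{S(s\mid X)}{G(s\mid X)}\Lambda(\dd s\mid X)\Big),\\
\hat\Sigma_{n,\pse}&\to\Sigma_\eff.
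\end{align*}
\end{theorem}

The first statement extends Theorem~2 of \citet{O24}. The second shows that, under the conditions for efficiency, ordinary regression of the pseudo-observations gives both an efficient estimate and a consistent standard error.

\section{A theoretical example}
\label{sec:example}

Let $X$, $T$, and $C$ be independent, with $X$ uniform on $(0,1)$, $T$ uniform on $\{t/4,2t\}$, and $C$ uniform on $\{t/2,2t\}$. Take $Y=\indic{T>t}$, $A=1$, and $\mu(\beta;X)=\beta$, so that $\beta_0=1/2$ and $J=-1$. Assumptions~\ref{ass:indep}--\ref{ass:reg} hold with $q=1/4$ for any strata. Everyone at risk of censoring at time $t/2$ has $Y=1$, and so $\dot\beta_{n,\ty}=Y-1/2$ for all types.

\begin{proposition}\label{prop:sharp}
In this example, let $k_n=o(n)$.
\begin{enumerate}[label=(\alph*)]
\item For equally likely strata, \eqref{eq:linear} holds if and only if \eqref{eq:threshold} holds. If the expression in \eqref{eq:threshold} tends to $x\in\mathbb R$, then $\sqrt n(\hat\beta_{n,\ty}-\beta_0)\to N(b_\ty,1/4)$ in distribution, where
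\[
b_\ind=-\tfrac18\exp(-x),\qquad b_\out=-\tfrac14\exp(-x),\qquad b_\pse=\tfrac18\exp(-x).
\]
\item If $k_n\to\infty$ and all strata but one have probability $2/n$, then \eqref{eq:linear} holds if and only if $k_n=o(\sqrt n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a stratum with $v$ censored members and $w$ members followed to time $t$. Its sum of outcomes is $v+w$, and its sum of weighted outcomes is $(v+w)\indic{w>0}$. The pseudo-observation is therefore $0$ for an early event and $\indic{w>0}$ for a censored member. For a member followed to time $t$, it is $1+v\indic{w=1}$. Let $K_j$ be the total number of censored individuals in strata with $w=j$. Then
\[
U_{n,\ty}(\beta_0)-\sum_{i=1}^n(Y_i-\tfrac12)=
\begin{cases}-K_0/2&\text{for type }\ind,\\-K_0&\text{for type }\out,\\K_1-K_0&\text{for type }\pse,\end{cases}
\]
and $nb_{n,\ty}$ is the mean of the right-hand side. Here,
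\[
\E K_0=\frac n4\E\Big(\Big(1-\frac{L_n}n\Big)^{n-1}\Big),\qquad
\E K_1=\frac{n-1}4\E\Big(L_n\Big(1-\frac{L_n}n\Big)^{n-2}\Big).
\]
In case (a), $L_n=\ell_n\to\infty$. Along any subsequence with $\ell_n=O(\log n)$,
\[
b_{n,\ind}\sim-\tfrac18\exp(-\ell_n),\qquad b_{n,\out}\sim-\tfrac14\exp(-\ell_n),\qquad b_{n,\pse}\sim\tfrac14\ell_n\exp(-\ell_n).
\]
The limit distributions follow from \eqref{eq:main}. If \eqref{eq:threshold} fails, the expression there is bounded above along a subsequence. Since $\ell^{\kappa_\ty}\exp(-\ell)$ decreases for $\ell\ge1$, $\sqrt n|b_{n,\ty}|$ stays away from zero along that subsequence, and \eqref{eq:linear} fails by Theorem~\ref{thm:main}.

In case (b), $L_n=1/2$ in the small strata, and the large stratum contributes an exponentially small amount. So $\E K_0\sim k_n\exp(-1/2)/2$ and $\E K_1\sim k_n\exp(-1/2)/4$, and all three biases have exact order $k_n/n$.
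\end{proof}

For instance, with $\ell_n=\frac12\log n+\frac12\log\log n+o(1)$, the two weighting approaches are efficient in this example, while the pseudo-observation estimate is not $\sqrt n$-consistent. The weighting approaches are harmed only by strata in which nobody is followed to time $t$. The jack-knife is also harmed by strata with exactly one such individual, and these are more common by a factor of about $\ell_n$.

\section{Discussion}
\label{sec:discussion}

In large samples, the closing question of \citet{O24} has a positive answer: stratification recovers all the efficiency that augmentation can provide for a given function $A$. The differences between the three asymptotic variances vanish as the strata are refined. The remaining differences favor pseudo-observations for variance estimation and the weighting approaches when the strata are extremely small. Both findings agree with the simulations in that paper. No new simulations have been carried out here.

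Condition~\eqref{eq:threshold} is sharp in the worst case. For a particular distribution, the exact criterion is $\sqrt n\,b_{n,\ty}\to0$, which may allow smaller strata. The strata are deterministic, and positivity is required uniformly over them. Efficiency refers to the given $A$, and if the regression model holds, another choice of $A$ may reduce the variance further. Finally, while Corollary~\ref{cor:eff} applies in any dimension, the H\"older condition after Theorem~\ref{thm:car} can only be met for $d\le3$, since the exponents are at most one.

\appendix

\section{Technical results and proofs}
\label{sec:appendix}

The first three lemmas concern a single stratum and make no assumption of independent censoring. Their constants depend only on $q$.

Let $\nu$ be a finite measure on the sample space of $O$, with total mass $|\nu|$ and $\nu_t=\nu(V=t)$. Integrals are written $\nu(\cdot)$, and $[o]$ is the unit mass at $o$. On $(0,t)$, let $\Lambda_\nu(\dd s)=\nu(N(\dd s))/\nu(R(s))$, with survival function $G_\nu$, and put
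\[
W_\nu=\frac{\delta}{G_\nu(V-)},\qquad M_\nu(o;\dd s)=N(o;\dd s)-R(o;s)\Lambda_\nu(\dd s).
\]
For an integrable, possibly vector-valued function $f$ of $O$ that vanishes when $\delta=0$, define
\[
F(\nu)=\nu(W_\nu f),\qquad e_\nu(s)=\frac{G_\nu(s)\,\nu(W_\nu f\indic{V>s})}{\nu(V>s)},\quad s<t,
\]
with $F(0)=0$. These are homogeneous in $\nu$ of degrees one and zero. On $(0,t]$, let $\Gamma^f_\nu(\dd s)=\nu(f\indic{V\in\dd s})/\nu(V\ge s)$, let $\Gamma_\nu=\Gamma_\nu^\delta$, and let $S_\nu$ be the survival function with cumulative hazard $\Gamma_\nu$. The usual factorization $S_\nu(s)G_\nu(s)=\nu(V>s)/|\nu|$ gives
\begin{equation}\label{eq:factor}
G_\nu(s-)\ge\frac{\nu(V\ge s)}{|\nu|},\qquad
S_\nu(s)e_\nu(s)=\int_{(s,t]}S_\nu(u-)\Gamma_\nu^f(\dd u),\qquad e_\nu(0)=\frac{F(\nu)}{|\nu|}.
\end{equation}
Primes denote derivatives in the direction of point masses. Thus $F'_\nu(o)$ and $F''_\nu(o,o')$ are $\partial_\varepsilon F$ and $\partial_\varepsilon\partial_{\varepsilon'}F$ along $\nu+\varepsilon[o]+\varepsilon'[o']$, taken from the right at zero.

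\begin{lemma}\label{lem:deriv}
Suppose $\nu_t>0$, and let $\nu_\varepsilon=\nu+\sum_{a=1}^r\varepsilon_a[o_a]$ with $r\le3$. Then $G_{\nu_\varepsilon}(s)^{\pm1}$ is smooth in $\varepsilon\ge0$, and at $\varepsilon=0$,
\begin{equation}\label{eq:deriv}
\big|\partial_{\varepsilon_1}\cdots\partial_{\varepsilon_r}G_{\nu_\varepsilon}(s)^{\pm1}\big|\le c\,|\nu|^{r+1}\nu_t^{-2r-1},\qquad s<t.
\end{equation}
The same holds for left limits at $s\le t$. Further,
\begin{equation}\label{eq:Fprime}
F'_\nu(o)=W_\nu(o)f(o)+\int_0^{t-}\frac{e_\nu(s)}{G_\nu(s)}M_\nu(o;\dd s),\qquad\nu(F'_\nu)=F(\nu),\qquad\nu(F''_\nu(o,\cdot))=0.
\end{equation}
At a probability measure $P$ with $P_t\ge q$, the functionals $F$ and $e(s)$ are bounded by $cP|f|$, their first derivatives by $c|f|_o$, and their second derivatives by $c(|f|_o+|f|_{o'})$, where $|f|_o=P|f|+|f(o)|$.
\end{lemma}

\begin{proof}
Considering the continuous part and the atoms of $\Lambda_\nu$ separately shows that
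\[
-\log G_\nu(s)=\int_{(0,s]}\int_0^1\frac{\dd w}{\nu(V>u)+w\,\nu(V=u,\delta=0)}\,\nu(N(\dd u)).
\]
At $\nu_\varepsilon$, the integrating measure and the denominator are affine in $\varepsilon$. The denominator is at least $\nu_t$ and has partial derivatives in $[0,1]$. A derivative of order $j\ge1$ is therefore bounded at zero by $2\,j!\,|\nu|\nu_t^{-j-1}$. The chain rule and $G_\nu^{\pm1}\le|\nu|/\nu_t$ give \eqref{eq:deriv}. For left limits, integrate over $(0,s)$ instead. The bounds at $P$ follow by the product rule, and \eqref{eq:deriv} justifies differentiation under the integral signs.

Direct differentiation gives $\Lambda'_\nu(o;\dd s)=M_\nu(o;\dd s)/\nu(R(s))$, in total variation norm. Since $\nu(R(u))(1-\Lambda_\nu(\{u\}))=\nu(V>u)$, the derivative of $-\log G_\nu(s)$ is $\int_{(0,s]}M_\nu(o;\dd u)/\nu(V>u)$. Fubini's theorem now gives the expression for $F'_\nu$. As $M_\nu(\cdot\,;\dd s)$ has $\nu$-integral zero, $\nu(F'_\nu)=F(\nu)$. Differentiating this identity in the direction $[o]$ gives the last part of \eqref{eq:Fprime}.
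\end{proof}

In the next two lemmas, $O_1,\dots,O_m$ are independent with distribution $P$, where $\pi=P_t\ge q$, and $\hat\nu_m=\sum_{i=1}^m[O_i]$. For a statistic $g(\mathcal S)$ defined on subsamples $\mathcal S\subseteq\{1,\dots,m\}$, let $\Delta_ig(\mathcal S)=g(\mathcal S)-g(\mathcal S\setminus\{i\})$. These operators commute and are idempotent. Their product over $i\in\mathcal I$ is written $\Delta_{\mathcal I}$, and evaluation is at the full sample. For $f=\delta Y$, $\Delta_iF$ is the pseudo-observation.

\begin{lemma}\label{lem:mean}
It holds that
\begin{align}
|\E F(\hat\nu_m)-mF(P)|&\le cm(1-\pi)^mP|f|,\label{eq:m0}\\
|\E(\Delta_1F\mid O_1=o)-F'_P(o)|&\le cm(1-\pi)^{m-1}|f|_o,\label{eq:m1}
\end{align}
and, for $m\ge2$,
\begin{equation}\label{eq:m2}
\Big|\E(\Delta_1\Delta_2F\mid O_1=o,O_2=o')-\frac{F''_P(o,o')}{m-1}\Big|\le cm(1-\pi)^{m-2}(|f|_o+|f|_{o'}).
\end{equation}
\end{lemma}

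\begin{proof}
Use a hat for quantities at $\hat\nu_m$ and no subscript for quantities at $P$. Let $\tau=\max_iV_i$ and $e(t)=0$. By \eqref{eq:factor}, $\dd e=e\,\dd\Gamma-\dd\Gamma^f$ on $(0,t]$. Integration by parts of $\hat Se$ yields
\[
\frac{F(\hat\nu_m)}m+\hat S(\tau)e(\tau)-F(P)
=\int_{(0,\tau]}\hat S(u-)\big\{(\hat\Gamma^f-\Gamma^f)(\dd u)-e(u)(\hat\Gamma-\Gamma)(\dd u)\big\}.
\]
In the filtration that reveals $O_i$ at time $V_i$, the right-hand side is the integral of the bounded predictable process $\hat S(u-)\indic{u\le\tau}/\hat\nu_m(V\ge u)$ with respect to
\[
\sum_{i=1}^m\Big\{\big(f(O_i)-\delta_ie(V_i)\big)\indic{V_i\le u}-\int_{(0,u\wedge V_i]}(\dd\Gamma^f-e\,\dd\Gamma)\Big\}.
\]
This is a martingale of integrable variation, so the integral has mean zero. The argument applies to every distribution with mass at $V=t$. By homogeneity, for every finite $\nu$ with $\nu_t>0$,
\begin{equation}\label{eq:exact}
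\int F(\hat\nu_m)\,\dd\nu^{\otimes m}=m|\nu|^{m-1}F(\nu)-m\rho_m(\nu),\qquad
\rho_m(\nu)=\int_{\{\tau<t\}}\hat S(\tau)e_\nu(\tau)\,\dd\nu^{\otimes m}.
\end{equation}
Insert $\nu=P+\varepsilon[o]+\varepsilon'[o']$ and differentiate at zero. With all functionals on the right evaluated at $P$,
\begin{align*}
\E F(\hat\nu_m)&=mF-m\rho_m,\\
\E(F(\hat\nu_m)\mid O_1=o)&=(m-1)F+F'(o)-\rho_m'(o),\\
\E(F(\hat\nu_m)\mid O_1=o,O_2=o')&=(m-2)F+F'(o)+F'(o')+\frac{F''(o,o')-\rho_m''(o,o')}{m-1}.
\end{align*}
Each derivative of $\rho_m$ either acts on $e_\nu$ or replaces one of the $m$ factors of the product measure by a point mass. The event $\tau<t$ requires $V<t$ in all remaining factors, and $0\le\hat S\le1$. Lemma~\ref{lem:deriv} therefore gives
\begin{gather*}
|\rho_m|\le c(1-\pi)^mP|f|,\qquad|\rho_m'(o)|\le cm(1-\pi)^{m-1}|f|_o,\\
|\rho_m''(o,o')|\le cm^2(1-\pi)^{m-2}(|f|_o+|f|_{o'}).
\end{gather*}
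This proves \eqref{eq:m0}. With $\rho_0=0$, the differences in \eqref{eq:m1} and \eqref{eq:m2} equal, respectively,
\[
(m-1)\rho_{m-1}-\rho_m'(o)\quad\text{and}\quad
\rho'_{m-1}(o)+\rho'_{m-1}(o')-(m-2)\rho_{m-2}-\frac{\rho_m''(o,o')}{m-1},
\]
and the remaining claims follow.
\end{proof}

The Efron--Stein inequality is used in the following form, see Theorem~3.1 of \citet{BLM}. If $g$ is a square integrable function of independent variables and $g_i$ does not depend on the $i$th of them, then $\E|g-\E g|^2\le\sum_i\E|g-g_i|^2$.

\begin{lemma}\label{lem:var}
Suppose $P|f|^2<\infty$, and let $\hat W_j=W_{\hat\nu_m}(O_j)$. Almost surely,
\begin{align}
\E\big((\hat W_1-W_P(O_1))^2\mid O_1\big)&\le c/m,\label{eq:v1}\\
\E\big(|\Delta_1F-F'_P(O_1)|^2\mid O_1\big)&\le c\big(|f(O_1)|^2+P|f|^2\big)/m.\label{eq:v2}
\end{align}
For real-valued $f$, let $H=\sum_iA(O_i)\Delta_iF$ and $\dot H_P(o)=A(o)F'_P(o)+P(AF''_P(\cdot,o))$. Then
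\begin{equation}\label{eq:v3}
\E|\Delta_1H-\dot H_P(O_1)|^2\le c\sigma^2/m,\qquad\sigma^2=P(|A|^2f^2)+P(|A|^2)P(f^2).
\end{equation}
\end{lemma}

\begin{proof}
The case $m=1$ follows from Lemma~\ref{lem:deriv}, so let $m\ge2$. Define $\hat W_j$ as zero on subsamples without $j$, so that $\Delta_j\hat W_j=\hat W_j$. Let $j\in\mathcal I$ with $|\mathcal I|=r+1\le4$, and let $K$ be the number of $l\notin\mathcal I$ with $V_l=t$. If $K\ge1$, then $\Delta_{\mathcal I}\hat W_j=\Delta_{\mathcal I\setminus\{j\}}\hat W_j$ is the integral over $[0,1]^r$ of a mixed derivative as in \eqref{eq:deriv}, at measures with $|\nu|\le m$ and $\nu_t\ge K$. If $K=0$, use that every weight is at most $m$ by \eqref{eq:factor}. In both cases,
\[
|\Delta_{\mathcal I}\hat W_j|\le cm^{r+1}(1+K)^{-2r-1}.
\]
The count $K$ is binomial $(m-|\mathcal I|,\pi)$ and independent of $(O_l)_{l\in\mathcal I}$. For a positive integer $a$,
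\[
\E(1+K)^{-a}\le a!\,\E\frac1{(K+1)\cdots(K+a)}\le\frac{a!}{((m-|\mathcal I|+1)\pi)^a}.
\]
Consequently,
\begin{equation}\label{eq:diff}
\E\big((\Delta_{\mathcal I}\hat W_j)^2\mid O_l,\,l\in\mathcal I\big)^{1/2}\le cm^{1-|\mathcal I|}.
\end{equation}
Next,
\[
\Delta_1\Delta_2F=\sum_jf(O_j)\Delta_{\{1,2,j\}}\hat W_j,\qquad
\Delta_1\Delta_2H=\sum_{i,j}A(O_i)f(O_j)\Delta_{\{1,2,i,j\}}\hat W_j.
\]
In either sum, at most $cm^a$ terms have an index set of size $2+a$, and \eqref{eq:diff} supplies a factor $m^{-1-a}$ for each of them. Minkowski's inequality gives
\[
\E(|\Delta_1\Delta_2F|^2\mid O_1)\le c\big(|f(O_1)|^2+P|f|^2\big)/m^2,\qquad\E|\Delta_1\Delta_2H|^2\le c\sigma^2/m^2.
\]
Also, $\E((\Delta_2\hat W_1)^2\mid O_1)\le c/m^2$ by \eqref{eq:diff}. The Efron--Stein inequality, applied to $O_2,\dots,O_m$ given $O_1$, shows that the three claims hold when $\hat W_1$, $\Delta_1F$, and $\Delta_1H$ are centered at their conditional means given $O_1$.

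It remains to identify these means. Since $\E F(\hat\nu_m)=m\E(f(O_1)\hat W_1)$ and \eqref{eq:m0} holds for every $f$, it follows that $|\E(\hat W_1\mid O_1)-W_P(O_1)|\le c(1-\pi)^m$ almost surely. The mean of $\Delta_1F$ is given by \eqref{eq:m1}. Finally,
\[
\E(\Delta_1H\mid O_1)=A(O_1)\E(\Delta_1F\mid O_1)+(m-1)\E(A(O_2)\Delta_1\Delta_2F\mid O_1),
\]
which is within $c\sigma m^2(1-q)^{m-2}$ of $\dot H_P(O_1)$ in $L^2$ by \eqref{eq:m1} and \eqref{eq:m2}. These errors decrease geometrically in $m$ and are absorbed in the stated bounds.
\end{proof}

The strata are now combined. Let $f_\ind=A(Y-\mu)$, $f_\out=AY$, and $f_\pse=Y$, so that $Q_\ty(s\mid X)=\E(f_\ty\mid T>s,X)$. For a given type, $F$ and $e$ are formed from $\delta f_\ty$, and $P$ denotes the conditional distribution of $O$ given $Z_n$. The type is suppressed where possible. Define
\[
h_{n,\ind}=F'_P(O),\qquad h_{n,\out}=F'_P(O)-A\mu,\qquad h_{n,\pse}=\dot H_P(O)-A\mu.
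\]
Under Assumptions~\ref{ass:pos} and~\ref{ass:reg}, Lemma~\ref{lem:deriv} gives
\begin{equation}\label{eq:envelope}
|h_n|\le c\big(\xi+\E(\xi\mid Z_n)\big)(1+|Y|).
\end{equation}
The variables $\E(\xi\mid Z_n)^2$ are uniformly integrable and $\E(Y^2\mid X)$ is bounded, so the variables $|h_n|^2$ are uniformly integrable. Put $\zeta_n=\min(1,1/L_n)$. Since $\P(L_n\le x)\le k_nx/(qn)$, the condition $k_n=o(n)$ implies $\zeta_n\to0$ in probability.

\begin{lemma}\label{lem:linear}
Under Assumptions~\ref{ass:pos} and~\ref{ass:reg}, $\mathcal R_n=U_n(\beta_0)-\sum_ih_n(O_i)$ satisfies
\[
\E|\mathcal R_n-\E\mathcal R_n|^2\le cn\E(\xi^2\zeta_n),\qquad|\E\mathcal R_n|\le cn\eta_n.
\]
\end{lemma}

\begin{proof}
Given the stratum labels, the observations in a stratum are independent with the corresponding distribution $P$. A stratum of size $m$ contributes $F(\hat\nu_m)-\sum_iF'_P(O_i)$ to $\mathcal R_n$ for types $\ind$ and $\out$, and $H-\sum_i\dot H_P(O_i)$ for type $\pse$. Deleting observation 1 affects only its own stratum $z$. By \eqref{eq:v2} and \eqref{eq:v3}, the second moment of $\Delta_1\mathcal R_n$ given the labels is at most $c\E(\xi^2\mid Z_n=z)/m$. Given $Z_{n,1}=z$, $m-1$ is binomial $(n-1,p_z)$ with $p_z=\P(Z_n=z)$, so that
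\begin{equation}\label{eq:size}
\E(1/m\mid Z_{n,1}=z)\le\min(1,1/(np_z))\le\min(1,1/\lambda_n(z)).
\end{equation}
The Efron--Stein inequality gives the first claim.

By \eqref{eq:Fprime}, $P(F'_P)=F(P)$ and $P(\dot H_P)=P(AF'_P)$. So, by \eqref{eq:m0} and \eqref{eq:m1}, the conditional mean of the contribution of stratum $z$ is at most $cm^{1+\kappa}(1-\pi)^{m-1}\E(\xi\mid Z_n=z)$ in norm, where $\pi=\P(V=t\mid Z_n=z)$. For $m$ binomial $(n,p_z)$ and $\kappa\in\{0,1\}$, differentiation of the generating function gives
\[
\E\big(m^{1+\kappa}(1-\pi)^{m-1}\big)\le np_z(1+np_z)^\kappa(1-p_z\pi)^{n-1}\le cnp_z(1+\lambda_n(z))^\kappa\exp(-\lambda_n(z)).
\]
Summation over $z$ completes the proof.
\end{proof}

Each estimating function has the form $u_{n,i}(\beta)=A(\beta;X_i)(\hat y_i-\mu(\beta;X_i)\hat w_i)$. For types $\ind$, $\out$, and $\pse$, the pair $(\hat y_i,\hat w_i)$ is $(\hat W_iY_i,\hat W_i)$, $(\hat W_iY_i,1)$, and $(\hat\theta_i,1)$. Correspondingly, let $(y^*,w^*)$ be $(W_PY,W_P)$, $(W_PY,1)$, and $(F'_P(O),1)$, and put $u_n^*=A(y^*-\mu w^*)$.

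\begin{lemma}\label{lem:est}
Suppose Assumptions~\ref{ass:pos} and~\ref{ass:reg} hold, $k_n=o(n)$, and
\begin{equation}\label{eq:unbiased}
\E(y^*\mid X)\to\E(Y\mid X),\qquad\E(w^*\mid X)\to1\qquad\text{in probability}.
\end{equation}
Then there is a consistent $\hat\beta_n$ that solves $U_n(\beta)=0$ with probability tending to one, and
\[
\hat\beta_n-\beta_0=-\frac1n\sum_{i=1}^nJ^{-1}(h_n(O_i)-\E h_n)+b_n+o_{\P}(n^{-1/2}+|b_n|),\qquad|b_n|\le c(\eta_n+|\E h_n|).
\]
Under the domination condition of Theorem~\ref{thm:sandwich}, also $\hat\Sigma_n=\E((J^{-1}u_n^*)^{\otimes2})+o_{\P}(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deriv}, \eqref{eq:v1}, \eqref{eq:v2}, and \eqref{eq:size},
\begin{equation}\label{eq:close}
|y^*|+|w^*|\le c(1+|Y|),\qquad\E\big((\hat y_i-y_i^*)^2+(\hat w_i-w_i^*)^2\mid X_i\big)\le c\,\zeta_{n,i}.
\end{equation}
Let $g(X)$ be integrable. Dominated convergence, \eqref{eq:unbiased}, \eqref{eq:close}, and the weak law of large numbers for arrays with an integrable envelope give, in probability,
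\[
\frac1n\sum_ig(X_i)\hat y_i\to\E(g(X)Y),\qquad\frac1n\sum_ig(X_i)\hat w_i\to\E(g(X)).
\]
Hence $U_n(\beta_0)/n\to0$ and $\partial U_n(\beta_0)/n\to J$. Let $\omega_\varepsilon(X)$ be the largest change in the derivatives of $A(\beta;X)$ and $A(\beta;X)\mu(\beta;X)$ over $|\beta-\beta_0|\le\varepsilon$. Since $\E(\hat y_i^2+\hat w_i^2\mid X_i)\le c$,
\[
\E\sup_{|\beta-\beta_0|\le\varepsilon}|\partial U_n(\beta)-\partial U_n(\beta_0)|/n\le c\E\omega_\varepsilon(X),
\]
which tends to zero with $\varepsilon$. If $\varepsilon_n\to0$ slowly enough, the map $\beta\mapsto\beta-J^{-1}U_n(\beta)/n$ is therefore a contraction of the ball $|\beta-\beta_0|\le\varepsilon_n$ into itself with probability tending to one. Its fixed point is a solution, and $\hat\beta_n-\beta_0=-(J^{-1}+o_{\P}(1))U_n(\beta_0)/n$. By Lemma~\ref{lem:linear},
\[
U_n(\beta_0)=\sum_i(h_n(O_i)-\E h_n)+\E U_n(\beta_0)+o_{\P}(\sqrt n),\qquad|\E U_n(\beta_0)-n\E h_n|\le cn\eta_n.
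\]
The sum is $O_{\P}(\sqrt n)$ by \eqref{eq:envelope}, and the expansion follows.

For the last claim, $\hat J\to J$ by the above. The moduli of continuity of $A(\beta;X)$ and $A(\beta;X)\mu(\beta;X)$ at $\beta_0$ tend to zero in $L^2$ under the domination condition. Together with \eqref{eq:close}, this gives $n^{-1}\sum_i|u_{n,i}(\hat\beta_n)-u_n^*(O_i)|^2\to0$ in probability. The law of large numbers applies to $(u_n^*)^{\otimes2}$, which is dominated by $c\xi^2(1+|Y|)^2$.
\end{proof}

Independent censoring enters through the next lemma. It is a form of the known double robustness identity, see \citet{RvdL} and Theorem~2.1 of \citet{Sand}. Let $r(s\mid X)=\E(R(s)\mid X)$.

\begin{lemma}\label{lem:dr}
Suppose $C\indep(T,D)\mid X$ and $G(t-\mid X)\ge q$. For a fixed $\nu$ with $\nu_t>0$ and $0\le s<t$,
\begin{align}
W_\nu\indic{V>s}&=\frac{\indic{V>s}}{G_\nu(s)}-\int_{(s,t)}\frac{M_\nu(O;\dd u)}{G_\nu(u)},\label{eq:W}\\
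F'_\nu(O)&=f_\ty-\int_0^{t-}\frac{f_\ty-e_\nu(u)}{G_\nu(u)}M_\nu(O;\dd u),\label{eq:aug}\\
\E(F'_\nu(O)-f_\ty\mid X)&=-\int_0^{t-}\big(Q_\ty(u\mid X)-e_\nu(u)\big)\frac{r(u\mid X)}{G_\nu(u)}\big(\Lambda(\dd u\mid X)-\Lambda_\nu(\dd u)\big).\label{eq:dr}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:W} follows from $\dd(1/G_\nu)=\dd\Lambda_\nu/G_\nu$ by considering $\delta=0$ and $\delta=1$ separately. With $s=0$ and \eqref{eq:Fprime}, it gives \eqref{eq:aug}. Finally,
\begin{equation}\label{eq:drift}
\E(M_\nu(O;\dd u)\mid T,D,X)=\indic{T>u}G(u-\mid X)\big(\Lambda(\dd u\mid X)-\Lambda_\nu(\dd u)\big)
\end{equation}
and $r(u\mid X)=S(u\mid X)G(u-\mid X)$, which gives \eqref{eq:dr}.
\end{proof}

For type $\pse$, use \eqref{eq:dr} with $\nu=P+\varepsilon[o]$, multiply by $A$, average over the stratum, and differentiate at zero. With $\Psi(\dd u\mid X)=\Lambda(\dd u\mid X)-\Lambda_P(\dd u)$, the result is
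\begin{equation}\label{eq:second}
\begin{aligned}
P(AF''_P(\cdot,o))&=\int_0^{t-}\frac{\E\big(A(Q(u\mid X)-e_P(u))r(u\mid X)\mid Z_n\big)}{G_P(u)P(R(u))}M_P(o;\dd u)\\
&\quad-\E\Big(A\int_0^{t-}\partial_\varepsilon\frac{Q(u\mid X)-e_\nu(u)}{G_\nu(u)}\Big|_{\varepsilon=0}\,r(u\mid X)\Psi(\dd u\mid X)\Bigm|Z_n\Big).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:indep} implies $C\indep(T,D)\mid X$, $\Lambda_P=\Lambda(\cdot\mid X)$, and $\E(W_P\mid T,D,X)=1$. It follows that $e_P(s)=\E(f_\ty\mid T>s,Z_n)$ and, using \eqref{eq:dr}, that \eqref{eq:unbiased} holds with equality. For types $\ind$ and $\out$, \eqref{eq:aug} gives $-J^{-1}h_n=\dot\beta_{n,\ty}$. For type $\pse$, $\Psi=0$ and $r(u\mid X)/P(R(u))=S(u\mid X)/\P(T>u\mid Z_n)$. So \eqref{eq:second} at $o=O$ equals $JI(\bar\phi_{n,\pse})$, and \eqref{eq:aug} gives the same identity. In particular, $\E h_n=0$. Lemma~\ref{lem:est} now yields \eqref{eq:main} and the bound on $b_n$. Since $b_n$ is deterministic, \eqref{eq:linear} is equivalent to $\sqrt nb_n\to0$.

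The function $(1+x)^\kappa\exp(-x)$ is decreasing on $[0,\infty)$. Hence $\eta_n\le c(1+\ell_n)^\kappa\exp(-\ell_n)$, which is $o(n^{-1/2})$ under \eqref{eq:threshold}. If $\xi$ is bounded, then $p_z\le\lambda_n(z)/(qn)$ gives
\[
\eta_n\le\frac cn\sum_z\lambda_n(z)(1+\lambda_n(z))\exp(-\lambda_n(z))\le\frac{ck_n}n.
\]
Finally, uniform integrability of $|h_n|^2$ gives both the boundedness of $\Sigma_{n,\ty}$ and the Lindeberg condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:car}]
Assumption~\ref{ass:pos} holds, $q\le r\le1$, and both $\Lambda(t-\mid X)$ and $\Lambda_P(t-)$ are at most $\log(1/q)$. Put
\[
g_n^*=\|\Psi(\cdot\mid X)\|_{\mathrm{TV}},\qquad a_n^*=\sup_{s<t}|Q_\ty(s\mid X)-e_P(s)|.
\]
These are first compared with $g_n$ and $a_n$. By the definition of $\Lambda_P$,
\begin{equation}\label{eq:orth}
\E\big(r(u\mid X)\Psi(\dd u\mid X)\mid Z_n\big)=0.
\end{equation}
Thus $\Lambda_P(\dd u)$ is an average of $\Lambda(\dd u\mid X)$ over the stratum with weights $r/P(R)\le1/q$, and $g_n^*\le g_n+\E(g_n\mid Z_n)/q$.

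Next, let $\bar Q(s)=\E(Q_\ty(s\mid X)\mid Z_n)$. Multiply \eqref{eq:W} at $\nu=P$ by $G_P(s)f_\ty$ and take the mean in the stratum. By \eqref{eq:drift}, and by \eqref{eq:orth}, which allows $\bar Q$ to be subtracted inside the integral,
\begin{align*}
P(V>s)\big(e_P(s)-\bar Q(s)\big)&=\E\big(\indic{V>s}(Q_\ty(s\mid X)-\bar Q(s))\mid Z_n\big)\\
&\quad-G_P(s)\E\Big(\int_{(s,t)}\big(Q_\ty(u\mid X)-\bar Q(u)\big)\frac{r(u\mid X)}{G_P(u)}\Psi(\dd u\mid X)\Bigm|Z_n\Big).
\end{align*}
Since $g_n^*\le c$, it follows that $a_n^*\le a_n+c\E(a_n\mid Z_n)$. Altogether, $\|a_n^*\|_2\le c\alpha_n$ and $\|g_n^*\|_2\le c\gamma_n$.

By \eqref{eq:dr}, $|\E(F'_P(O)-f_\ty\mid X)|\le ca_n^*g_n^*$. Now $\E(A(Y-\mu))=0$, and for type $\pse$, $A$ is bounded and $P(\dot H_P)=P(AF'_P)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:product}
|\E h_n|\le c\alpha_n\gamma_n
\end{equation}
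for all types. Duhamel's equation gives $\sup_{s<t}|G_P(s)-G(s\mid X)|\le g_n^*$. So $|W_P-W|\le cg_n^*$, where $W=\delta/G(V-\mid X)=1-I(1)$. These bounds also verify \eqref{eq:unbiased}.

The measure $M_P(O;\cdot)$ has total variation at most $c$ and differs from the integrator in $I$ by $R(u)\Psi(\dd u\mid X)$. Hence, by \eqref{eq:aug},
\[
\big|F'_P(O)-f_\ty+I(f_\ty-Q_\ty)\big|\le c\Big(a_n^*+\big(|f_\ty|+\sup_{s<t}|Q_\ty(s\mid X)|\big)g_n^*\Big)\to0
\]
in probability. For type $\pse$, $A$ and $Q$ are bounded, so \eqref{eq:second} and Lemma~\ref{lem:deriv} give
\[
|P(AF''_P(\cdot,O))|\le c(1+|Y|)\E(a_n^*+g_n^*\mid Z_n)\to0
\]
in probability. For all types, then, $-J^{-1}h_n\to\dot\beta_\eff$ in probability, and in $L^2$ by uniform integrability. The centered average in Lemma~\ref{lem:est} can therefore be replaced by the average of $\dot\beta_\eff$, with error $o_{\P}(n^{-1/2})$. The result follows from \eqref{eq:product}.
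\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
By Lemma~\ref{lem:est}, it is enough to find the second moment of $-J^{-1}u_n^*$. In the setting of Theorem~\ref{thm:main}, \eqref{eq:W} and \eqref{eq:aug} give
\[
-J^{-1}u_n^*=\dot\beta+I(\phi_{n,\ty})=\dot\beta_{n,\ty}+I(\bar\phi_{n,\ty}).
\]
The last two terms are uncorrelated by \eqref{eq:iso}, since $G$ and $\Lambda$ depend only on $Z_n$. This proves the first statement.

For types $\ind$ and $\out$, $-J^{-1}u_n^*$ equals $\dot\beta_\eff+I(J^{-1}Q_\ty)$ in the setting of Corollary~\ref{cor:eff}. It converges to this in $L^2$ in the setting of Theorem~\ref{thm:car}, because $W_P\to W$ boundedly in probability. The two terms are uncorrelated, as $\E(Y-Q(s\mid X)\mid T>s,X)=0$, and \eqref{eq:iso} gives the stated limits.

For type $\pse$, $-J^{-1}u_n^*\to\dot\beta_\eff$ in $L^2$. In the setting of Corollary~\ref{cor:eff}, the difference is $I(d_n')$, which tends to zero by the argument in its proof. In the setting of Theorem~\ref{thm:car}, this follows from the convergence of $F'_P(O)$ shown above and the bound $|u_n^*|\le c\xi(1+|Y|)$.
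\end{proof}

\end{document}
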